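# When are marginal statistics sufficient for testing the effects of high-dimensional covariates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-dimensional tests for covariate effects usually aggregate marginal statistics, and so ignore interactions. We determine when this costs no asymptotic power. We consider tests that treat the $p$ covariates symmetrically, a null distribution with independent covariates, and local alternatives with a square-integrable likelihood ratio and squared marginal effects of order $o(1/n)$. Interactions may have any order and any form. Suppose that $q$ covariates take part in them, each with total squared interaction effect at most $\varepsilon/n$. If $q=o(p)$ and $\varepsilon$ stays below $2\log(p/q)$ by a fixed fraction, or if $\varepsilon\to0$, then power depends only on marginal effects adjusted for each subject's unordered covariate values. If also $q^3\varepsilon=o(p^2)$, the adjustment disappears, and the power of every symmetric test is determined by the $p$ bivariate covariate–response distributions. Both thresholds, including the constant 2, are sharp when $q\varepsilon=o(n)$. Under further boundedness and convergence conditions we derive the exact power envelope, attain it with an aggregated rank statistic, and show that the cumulative covariance test lies on the efficiency frontier.

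**Key words:** Asymptotic sufficiency; cumulative covariance; high dimension; interaction; power envelope.

## 1 Introduction

Let a response $Y$ and covariates $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ be observed on $n$ independent subjects. A natural first question is whether

$$H_0: E(Y\mid\mathbf x)=E(Y)\quad\text{almost surely}.\tag{1.1}$$

When $p$ is large, most tests examine the covariates one at a time. Goeman et al. (2006) and Zhong and Chen (2011) sum squared marginal covariances. Zhang et al. (2018) remove the linear model by summing marginal martingale difference divergences. Li et al. (2023) sum the cumulative covariances of Zhou et al. (2020), which makes their test invariant to monotone transformations of the covariates. Maximum-type tests are usually marginal as well (McKeague and Qian, 2015; Zhao and Yuan, 2026). The model-free tests among these address the weaker hypothesis

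$$H_0': E(Y\mid X_s)=E(Y)\quad\text{almost surely, for all }s.\tag{1.2}$$

Li et al. (2023) note the gap between (1.1) and (1.2), and they leave a treatment of local alternatives by contiguity open. How much power is lost by discarding all interactions?

Existing results give two kinds of partial answer. The first concerns particular statistics. Zhang et al. (2018) and Zhu et al. (2020) show that distance-based measures applied to the whole vector $\mathbf x$ reduce to marginal ones in high dimension. This leaves open whether another statistic does better.

The second gives detection boundaries in prescribed models: linear models (Ingster et al., 2010; Arias-Castro et al., 2011), additive models (Gayraud and Ingster, 2012; Kotekal and Gao, 2023) and planted submatrices (Butucea and Ingster, 2013). These lower bounds rest on a least favorable configuration, and do not cover an arbitrary given regression function.

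Closer to our method, Han and Niles-Weed (2024) bound divergences for permutation mixtures of product distributions, which have no interactions. Abbe and Boix-Adserà (2022) use symmetry to obtain lower bounds for gradient-based learning. We know of no result that covers all symmetric tests and all forms of interaction.

We give such a result for a null distribution with independent covariates. Our contributions are as follows.

- For local alternatives without a dominant marginal effect, we prove that interactions are invisible to every symmetric test below the threshold $\varepsilon=\min\{2\log(p/q),\,p^2/q^3\}$. No smoothness, bound on the order of interaction, or relation between $n$ and $p$ is required. When $q\varepsilon=o(n)$, we show that neither term can be improved.
- Between the two terms, we identify the only way in which interactions can help. They act through the unordered collection of a subject's covariate values.
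- When interactions are invisible, the $\chi^2$ dependence is bounded and the marginal effects converge, we derive the limiting likelihood ratio and the power envelope. An aggregated marginal rank statistic attains it. It follows that the efficiency $0.872$ found by Li et al. (2023) cannot be raised without losing power at another marginal shape.

Section 2 states the sufficiency theorem. Section 3 studies power and efficiency. Section 4 shows that the thresholds are sharp, and Section 5 discusses limitations. All proofs are in the supplement.

## 2 Sufficiency of Marginal Statistics

Limits are taken as $n,p\to\infty$. Distributions may depend on $n$, and $C$ denotes a generic constant.

### 2.1 Symmetric tests

Assume that $X_s$ has a continuous distribution function $F_s$. Put $U_s=F_s(X_s)$ and $\mathbf u=(U_1,\ldots,U_p)$. A test is a function $\varphi\in[0,1]$ of $\{(\mathbf u_i,Y_i)\}_{i=1}^n$, so it may use knowledge of the $F_s$. It is *symmetric* if it is unchanged when one permutation is applied to the coordinates of every $\mathbf u_i$.

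The test of Li et al. (2023) is symmetric for all $F_s$, because it uses only the ranks of the covariates. Those of Zhong and Chen (2011) and Zhang et al. (2018) are symmetric when the $F_s$ coincide. For any test whatever, the average power over all relabelings of the covariates is the power of a symmetric test. Our upper bounds therefore apply to its average and worst-case power.

### 2.2 Marginal effects and interactions

Let $Q$ be the law under which $U_1,\ldots,U_p,Y$ are independent and $Y\sim G$. When $Y$ is integrable, $Q$ satisfies (1.1), so a valid test of (1.1) must control its level at $Q$. An alternative $P$ has the same univariate marginals and a density $1+h$ with respect to $Q$, where $h\in L^2(Q)$. Norms and inner products refer to $Q$.

The ANOVA decomposition in $\mathbf u$ (Efron and Stein, 1981) is the orthogonal sum

$$h=\sum_{S\ne\emptyset}h_S(\mathbf u_S,y)=h^M+h^I,\qquad h^M=\sum_{s=1}^p h_s,\quad h^I=\sum_{|S|\ge2}h_S .$$

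Each $h_S$ integrates to zero in each $u_s$ with $s\in S$. The function $1+h_s$ is the density of $(U_s,Y)$, and we call $h_s$ the *marginal effect* of $X_s$. We also regard it as an element of the space $\mathcal H$ of functions in $L^2([0,1]\times G)$ that are centered in each argument.

Suppose that $Y$ is binary and the covariates are independent. Then $\|h_S\|^2$ is the share of $\operatorname{var}(Y)$ explained by the $S$-component of $E(Y\mid\mathbf x)$. In that case (1.1) says that $h=0$, and (1.2) says that $h^M=0$.

Let $A$ be a set of $q$ covariates containing every $S$ with $|S|\ge2$ and $h_S\neq0$. Marginal effects may occur on all $p$ covariates. Define

$$\delta=q/p,\qquad \varepsilon=n\max_s\sum_{S\ni s,\ |S|\ge2}\|h_S\|^2 .$$

We summarize the marginal effects by

$$\mu_n=(n/p)^{1/2}\sum_sh_s,\qquad \Gamma_n=\frac{n}{(2p)^{1/2}}\sum_sh_s\otimes h_s,\qquad \kappa_n^2=\|\mu_n\|^2+\|\Gamma_n\|^2,$$

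where $\|\Gamma_n\|$ is the Hilbert–Schmidt norm.

**Assumption 1.** $n\max_s\|h_s\|^2\to0$.

**Assumption 2.** $\delta(e^{c\varepsilon}-1)\to0$ for some fixed $c>1/2$.

Assumption 1 describes the dense regime for which sum-type tests are designed. Assumption 2 holds for every $q\le p$ if $\varepsilon\to0$. It also holds if $q=o(p)$ and $\varepsilon\le(2-\gamma)\log(p/q)$ for a fixed $\gamma>0$.

### 2.3 The visible part of an alternative

A permutation acts on functions by $(\pi f)(\mathbf u,y)=f(u_{\pi(1)},\ldots,u_{\pi(p)},y)$. With $\pi$ uniform, define

$$L(f)=E_\pi\prod_{i=1}^n\{1+\pi f(\mathbf u_i,Y_i)\},\qquad \phi_f(\pi)=n\langle f,\pi f\rangle .$$

The power of a symmetric test is $E_P\varphi=E_Q\{\varphi L(h)\}$.

Call the unordered collection $\{U_1,\ldots,U_p\}$ the *profile* of a subject. An example of a function of the profile is a burden score, which counts a subject's extreme covariates. Let $\Pi$ be the orthogonal projection onto the closed span of all functions of $(U_s,Y,\text{profile})$, $s=1,\ldots,p$. Then $\Pi h=h^M+\Pi h^I$ consists of profile-adjusted marginal effects. The contribution of interactions to it is measured by

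$$\omega=(E_\pi\phi_{\Pi h^I}^2)^{1/2}\le n\|\Pi h^I\|^2 .$$

We call an alternative *local* if $\kappa_n+\omega=O(1)$.

### 2.4 The sufficiency theorem

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and the alternative is local. Then $E_QL(h)^2=O(1)$ and*

$$E_Q\{L(h)-L(\Pi h)\}^2\to0 .$$

*If $\omega\to0$, then also $E_Q\{L(h)-L(h^M)\}^2\to0$, and so*

$$\sup_{\varphi\ \mathrm{symmetric}}\big|E_P\varphi-E_Q\{\varphi L(h^M)\}\big|\to0.\tag{2.1}$$

By (2.1), two such alternatives with the same bivariate laws of $(X_s,Y)$ give every symmetric test the same asymptotic power. If there are no marginal effects, the power equals the size. The next result gives two conditions under which $\omega\to0$.

**Proposition 1.** *(a) Always $\omega^2\le(q\delta^2\varepsilon)^2+q\delta^3\varepsilon^2+\delta^2\varepsilon^2$. Hence $\omega\to0$ under Assumption 2 if $q^3\varepsilon=o(p^2)$.*

*(b) If the components $h_S$, $|S|\ge2$, are multiplied by pairwise uncorrelated random signs, then $E\omega\le C\delta\varepsilon$.*

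Part (b) covers every $q\le p$. It applies, for example, when each $h_S$ is odd about $1/2$ in each of its covariates and the direction of each covariate is chosen at random.

To illustrate part (a), take a binary response and $q=p^\tau$ independent interacting covariates, with $\tau<2/3$. Suppose that each of them accounts through interactions for at most a share $r$ of $\operatorname{var}(Y)$. In the setting of Theorem 1, no pattern of interactions affects any symmetric test until $n$ reaches about $2(1-\tau)r^{-1}\log p$.

### 2.5 An inequality for random permutations

The main tool concerns any orthogonal representation of the symmetric group $\mathfrak S_k$ on a real Hilbert space. In this setting $\Pi$ denotes the projection onto the span of the vectors fixed by the stabilizer of some index. By the branching rule, this span is the sum of the isotypic components $(k)$ and $(k-1,1)$; see Sagan (2001). This agrees with the definition in Section 2.3.

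**Proposition 2.** *Let $k\ge10$, $\Pi v=0$, and $\|v-\tau v\|^2\le\eta$ for every transposition $\tau$. There are universal constants $\eta_0,C>0$ such that:*

*(a) if $\eta\le\eta_0$, then $E_\pi\exp(\pm\langle v,\pi v\rangle)\le\exp(C\eta^2)$;*

*(b) if $v$ is fixed by all permutations that fix some $q$ given indices, then $E_\pi\langle v,\pi v\rangle^2\le C(\eta q/k)^2$.*

The bounds depend on neither $\|v\|$ nor the representation. This is what allows interactions of unbounded order.

## 3 Asymptotic Relative Efficiency

### 3.1 The power envelope

For $a\in\mathcal H$ and symmetric $K\in\mathcal H\otimes\mathcal H$, define the aggregated marginal statistic

$$\Lambda_n(a,K)=\frac1{(np)^{1/2}}\sum_{s,i}a(U_{is},Y_i)+\frac1{n(2p)^{1/2}}\sum_s\sum_{i\ne j}K\{(U_{is},Y_i),(U_{js},Y_j)\}.$$

Under $Q$ it has mean zero and variance at most $\|a\|^2+\|K\|^2$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $\omega\to0$ and $\|h\|_\infty=O(1)$. A symmetric test with size tending to zero under $Q$ and power tending to one exists if and only if $\kappa_n\to\infty$. In that case, rejecting when $\Lambda_n(\mu_n,\Gamma_n)>\kappa_n^2/4$ gives such a test.*

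The boundedness condition holds automatically for a binary response with a fixed success probability. Below, $z_\alpha$ is the upper $\alpha$ quantile of the standard normal distribution $\Phi$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\omega\to0$, $G$ is fixed and $\|h\|=O(1)$. Suppose also that $\mu_n\to\mu$ and $\Gamma_n\to\Gamma$ in norm, and put $\kappa^2=\|\mu\|^2+\|\Gamma\|^2$.*

*(a) Under $P$, $\Lambda_n(a,K)$ converges in law to $N(\langle a,\mu\rangle+\langle K,\Gamma\rangle,\ \|a\|^2+\|K\|^2)$.*

*(b) Under $Q$, $\log L(h)=\Lambda_n(\mu,\Gamma)-\kappa^2/2+o_P(1)$.*

*(c) Every symmetric test of asymptotic level $\alpha$ under $Q$ has asymptotic power at most $\Phi(-z_\alpha+\kappa)$. The bound is attained by a sum of marginal statistics that uses the covariates only through their ranks.*

The optimal test in (c) depends on $G$ and on $(\mu,\Gamma)$. We next describe what a single test can achieve across different shapes.

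### 3.2 The efficiency of the cumulative covariance test

Let $0<\operatorname{var}(Y)<\infty$, and let $g(Y)$ be the standardized response. Let $f$ be a centered function of unit norm in $L^2[0,1]$. An *$(f,t)$-alternative* is a sequence that satisfies the conditions of Theorem 2 with $\mu=0$ and $\Gamma=t(fg)\otimes(fg)$. Its power envelope is $\Phi(-z_\alpha+t)$.

For $p=o(n^2)$, Section S.4 verifies two examples:

- a binary response, with any bounded $f$;
- the Gaussian linear model with coefficients of equal size and alternating signs, for which $f=\Phi^{-1}$.

A test has *efficiency at least $e$ at $f$* if, for every $t>0$, its lower limiting power against an $(f,t)$-alternative is at least $\Phi(-z_\alpha+et)$.

Let $T_{n,p}$ be the statistic of Li et al. (2023). We standardize it by its asymptotic null variance, as $n(45/p)^{1/2}T_{n,p}/\operatorname{var}(Y)$.

**Corollary 2.** *(a) If a symmetric test of asymptotic level $\alpha$ has efficiency at least $e_j\ge0$ at orthonormal shapes $f_j$, then $\sum_je_j^2\le1$.*

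*(b) The cumulative covariance test has efficiency*

$$\sqrt{90}\int_0^1\Big\{\int_0^xf(u)\,du\Big\}^2dx$$

*at $f$. This equals $\sqrt{30}/(2\pi)\approx0.872$ at $f=\Phi^{-1}$. At $f_j(u)=\sqrt2\cos(j\pi u)$ it equals $e_j=\sqrt{90}/(j\pi)^2$, and $\sum_je_j^2=1$.*

*(c) A symmetric test of asymptotic level $\alpha$ with efficiency at least $e_j$ at every $f_j$ in (b) has the same asymptotic power as the cumulative covariance test against every alternative in Theorem 2.*

Thus $0.872$ is the efficiency relative to the best symmetric test, and the shortfall is the exact price of the power at other shapes. Part (a) is a high-dimensional counterpart of the principal component bounds of Janssen (2000).

## 4 Sharpness of the Thresholds

**Theorem 3.** *Let $q$ be even with $2\le q\le p/2$, and let $\varepsilon_n>0$ satisfy $q\varepsilon_n=o(n)$. In each of the following cases there is an alternative with a binary response, $h^M=0$, at most $q$ interacting covariates and $\varepsilon\le\varepsilon_n$, against which some symmetric test has size tending to zero and power tending to one.*

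*(a) $\delta e^{c\varepsilon_n}\to\infty$ for some $c<1/2$. Here $\omega\le C\delta\varepsilon_n$, and the test uses only ranks. If $q^2\varepsilon_n=o(n)$, the covariates can be taken independent under the alternative.*

*(b) $q^3\varepsilon_n/p^2\to\infty$. Here the covariates are independent, and the test uses only the profiles and the responses.*

For $q=o(p)$, part (a) applies at $\varepsilon_n=(2+\gamma)\log(p/q)$, and then $\omega\to0$. So the constant 2 cannot be increased in either conclusion of Theorem 1. The test is a case-only test in the spirit of Piegorsch et al. (1994).

For $q=p^\tau$ with $0<\tau<1$, the threshold for marginal sufficiency is therefore $2(1-\tau)\log p$ if $\tau<2/3$, and of order $p^{2-3\tau}$ if $\tau\ge2/3$. After adjustment for the profile, it is $2(1-\tau)\log p$ over the whole range.

## 5 Discussion

Below the thresholds found here, marginal aggregation loses nothing. Further power must then come from prior information that distinguishes the covariates.

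Three limitations should be kept in mind. First, the null distribution has independent covariates. The proof of Theorem 1 applies unchanged to independent and identically distributed blocks of covariates. A general dependence structure can, however, reveal which covariates belong together, and we do not treat it.

Second, Assumption 1 excludes a few strong marginal effects, which could guide a search for interactions.

Third, for a non-binary response the marginal effects are whole bivariate distributions and not only conditional means. The upper bound in Theorem 2(c) applies to all valid symmetric tests of (1.1), but the test that attains it is calibrated under independence.

## REFERENCE

Abbe, E. and Boix-Adserà, E. (2022). "On the non-universality of deep learning: quantifying the cost of symmetry." *Advances in Neural Information Processing Systems*, **35**.

Arias-Castro, E., Candès, E.J., and Plan, Y. (2011). "Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism." *The Annals of Statistics*, **39**, 2533–2556.

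Bercu, B., Delyon, B., and Rio, E. (2015). *Concentration Inequalities for Sums and Martingales*. Springer.

Bolthausen, E. (1984). "An estimate of the remainder in a combinatorial central limit theorem." *Z. Wahrsch. Verw. Gebiete*, **66**, 379–386.

Butucea, C. and Ingster, Y.I. (2013). "Detection of a sparse submatrix of a high-dimensional noisy matrix." *Bernoulli*, **19**, 2652–2688.

Diaconis, P. and Shahshahani, M. (1981). "Generating a random permutation with random transpositions." *Z. Wahrsch. Verw. Gebiete*, **57**, 159–179.

Efron, B. and Stein, C. (1981). "The jackknife estimate of variance." *The Annals of Statistics*, **9**, 586–596.

Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.

Gayraud, G. and Ingster, Y. (2012). "Detection of sparse additive functions." *Electronic Journal of Statistics*, **6**, 1409–1448.

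Goeman, J.J., van de Geer, S.A., and van Houwelingen, H.C. (2006). "Testing against a high dimensional alternative." *Journal of the Royal Statistical Society, Series B*, **68**, 477–493.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, Y. and Niles-Weed, J. (2024). "Approximate independence of permutation mixtures." arXiv:2408.09341.

Ingster, Y.I., Tsybakov, A.B., and Verzelen, N. (2010). "Detection boundary in sparse regression." *Electronic Journal of Statistics*, **4**, 1476–1526.

Janssen, A. (2000). "Global power functions of goodness of fit tests." *The Annals of Statistics*, **28**, 239–253.

Kotekal, S. and Gao, C. (2023). "Minimax signal detection in sparse additive models." arXiv:2304.09398.

Li, R., Xu, K., Zhou, Y., and Zhu, L. (2023). "Testing the effects of high-dimensional covariates via aggregating cumulative covariances." *Journal of the American Statistical Association*, **118**, 2184–2194.

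McKeague, I.W. and Qian, M. (2015). "An adaptive resampling test for detecting the presence of significant predictors." *Journal of the American Statistical Association*, **110**, 1422–1433.

Piegorsch, W.W., Weinberg, C.R., and Taylor, J.A. (1994). "Non-hierarchical logistic models and case-only designs for assessing susceptibility in population-based case-control studies." *Statistics in Medicine*, **13**, 153–162.

Sagan, B.E. (2001). *The Symmetric Group*, 2nd ed. Springer.

Zhang, X., Yao, S., and Shao, X. (2018). "Conditional mean and quantile dependence testing in high dimension." *The Annals of Statistics*, **46**, 219–246.

Zhao, P. and Yuan, L. (2026). "Rank-based maxsum test for high dimensional regression coefficient." arXiv:2603.14231.

Zhong, P.S. and Chen, S.X. (2011). "Tests for high-dimensional regression coefficients with factorial designs." *Journal of the American Statistical Association*, **106**, 260–274.

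Zhou, T., Zhu, L., Xu, C., and Li, R. (2020). "Model-free forward screening via cumulative divergence." *Journal of the American Statistical Association*, **115**, 1393–1405.

Zhu, C., Zhang, X., Yao, S., and Shao, X. (2020). "Distance-based and RKHS-based dependence metrics in high dimension." *The Annals of Statistics*, **48**, 3366–3394.

---

# Supplement

We use the second moment method, together with high-temperature and cluster expansions of the kind described by Friedli and Velenik (2017).

One observation recurs. Let $\Pi_0=E_\pi\pi$ be the projection onto invariant vectors, and let $\Pi'$ be an orthogonal projection commuting with the group. Since $E_\pi\langle v,\pi v\rangle^r=\|\Pi_0v^{\otimes r}\|^2$,

$$0\le E_\pi\langle\Pi'v,\pi\Pi'v\rangle^r\le E_\pi\langle v,\pi v\rangle^r,\qquad r=1,2,\ldots.\tag{S.1}$$

## S.1. Proof of Proposition 2

**Lemma 1.** *Let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs, and put $\sigma_S=\prod_{j\in S}\sigma_j$. If real numbers $J_S$, $S\neq\emptyset$, satisfy $\sum_{S\ni j}|J_S|\le1/2$ for all $j$, then*

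$$E\exp\Big(\sum_SJ_S\sigma_S\Big)\le\exp\Big(\frac32\sum_SJ_S^2\Big).$$

*Proof.* Call a family of sets *even* if it covers every index an even number of times. Call a minimal nonempty even family a *circuit*. Every even family is a disjoint union of circuits. Expanding $e^{J\sigma}=\cosh J\,(1+\sigma\tanh J)$ therefore bounds the logarithm of the expectation by

$$\frac12\sum_SJ_S^2+\sum_{\text{circuits }\mathcal C}\ \prod_{S\in\mathcal C}|J_S|.$$

A circuit has $l\ge3$ members. List them as follows. Let $S_1$ have the largest $|J_S|$. For $i<l$, the symmetric difference of $S_1,\ldots,S_i$ is nonempty by minimality. Its least element lies in an unlisted member, which we take as $S_{i+1}$.

The last member is determined by the others, and $|J_{S_l}|\le|J_{S_1}|$. Each of $S_2,\ldots,S_{l-1}$ contains an index determined by its predecessors. Circuits of length $l$ thus contribute at most $2^{-(l-2)}\sum_SJ_S^2$. Summing over $l\ge3$ completes the proof. □

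Let $m=\lfloor k/2\rfloor$. For a collection $M=\{\tau_1,\ldots,\tau_m\}$ of disjoint transpositions, put $N=\sum_j(1-\tau_j)/2$. Let $P_M$ be the spectral projection of $N$ onto eigenvalues at least 2. The average $T=E_MP_M$ over all $M$ commutes with $\mathfrak S_k$.

**Lemma 2.** *For $k\ge10$, $T$ acts as a scalar $t_\lambda\ge1/110$ on every irreducible representation $\lambda$ other than $(k)$ and $(k-1,1)$.*

*Proof.* Regard $N$ as a random variable under the normalized trace on $\lambda$. Then $t_\lambda=\Pr(N\ge2)$.

The sum of all transpositions acts as the content sum $\sum_{(i,j)\in\lambda}(j-i)$, which is increasing in the dominance order (Diaconis and Shahshahani, 1981). Let $d_\lambda$ be the scalar by which $\sum_\tau(1-\tau)/2$ acts. Then $EN=md_\lambda/\binom k2$.

A product of two orthogonal projections has nonnegative trace. Keeping only disjoint pairs of transpositions in the expansion of $d_\lambda^2$ gives

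$$EN(N-1)\le\frac{m^2d_\lambda^2}{\binom k2\binom{k-2}2}\le2(EN)^2 .$$

If $\lambda_1\le k-3$, then $d_\lambda\ge d_{(k-3,3)}=3(k-2)/2$, so $EN\ge1.2$. Since $EN\le1+(t_\lambda EN^2)^{1/2}$, we obtain

$$t_\lambda\ge\frac{(EN-1)^2}{EN+2(EN)^2}\ge\frac1{110}.$$

The remaining representations are $(k-2,2)$ and $(k-2,1,1)$. They consist of the symmetric and the antisymmetric matrices, respectively, with zero diagonal and zero row sums. Each has dimension at most $\binom k2$. Put $w_j=e_s-e_t$ when $\tau_j=(s\ t)$. Each representation contains the $\binom m2$ orthogonal vectors $w_i\otimes w_j\pm w_j\otimes w_i$, on which $N=2$. Hence $t_\lambda\ge\binom m2/\binom k2\ge1/8$. □

*Proof of Proposition 2.* Put $u=T^{-1}v$. Then $\langle v,\pi v\rangle=E_M\langle P_Mu,\pi v\rangle$. By Jensen's inequality, it suffices to prove both bounds for $\langle P_Mu,\pi v\rangle$ with $M$ fixed.

Write $\pi=\tau^\sigma\varrho\pi'$ with three independent uniform factors:

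- $\pi'\in\mathfrak S_k$;
- $\varrho$ permutes the $m$ pairs;
- $\tau^\sigma$ is the product of those $\tau_j$ with $\sigma_j=-1$.

Condition on $\pi'$ and set $v'=\pi'v$. Decompose $u=\sum_Su_S$ over $S\subset\{1,\ldots,m\}$, where $\tau_j$ acts on $u_S$ as $-1$ if $j\in S$ and as $1$ otherwise. Decompose $v'$ in the same way, and put $a_S=\|u_S\|^2$ and $b_S=\|v'_S\|^2$. Then

$$\langle P_Mu,\pi v\rangle=\sum_{|S|\ge2}J_S\sigma_S,\qquad J_S^2\le a_Sb_{\varrho^{-1}S},$$

where $J_S$ does not depend on $\sigma$.

We have $\sum_{S\ni j}a_S=\|u-\tau_ju\|^2/4$, and similarly for $b$. By Lemma 2, both sums are at most $\eta'=110^2\eta/4$. The Cauchy–Schwarz inequality gives $\sum_{S\ni j}|J_S|\le\eta'$.

Let $W=\sum_{|S|\ge2}a_Sb_{\varrho^{-1}S}$. Let $A_l$ and $B_l$ be the sums of $a_S$ and $b_S$ over $|S|=l$, so that $A_l,B_l\le m\eta'/l$. Write $l'=\min(l,m-l)$. We shall use

$$\sum_{l=2}^m\frac{m^2\,1.2^{l'}}{l^2\binom ml}\le20.\tag{S.2}$$

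Indeed, each term is at most $4\times0.6^{l'}$. For $l\le m/2$ this follows from $\binom ml\ge(m/l)^22^{l-2}$, and for $l>m/2$ from $\binom ml\ge2^{l'}$.

For part (b), at most $q$ of the $\tau_j$ move $u$, and likewise for $v'$. Hence $A_l,B_l\le q\eta'/l$. The second moment is at most $EW=\sum_lA_lB_l/\binom ml\le20(q\eta'/m)^2$.

For part (a), composing $\varrho$ with a transposition changes $W$ by at most $2\eta'^2$. Any two $l$-sets are related by at most $l'$ transpositions. So conditioning on the value of $\varrho^{-1}S$, with $|S|=l$, multiplies $Ee^{tW}$ by at most $\exp(2t\eta'^2l')$. For $0\le t\le3/2$ and $\eta'\le1/5$, (S.2) gives

$$E(We^{tW})\le\sum_l\frac{A_lB_l\,1.2^{l'}}{\binom ml}\,Ee^{tW}\le20\eta'^2Ee^{tW}.$$

Integrating in $t$ yields $Ee^{3W/2}\le\exp(30\eta'^2)$. Lemma 1 completes the proof. □

We also need Bernstein's inequality for permutations (Bercu et al., 2015, Chapter 4). Let a $k\times k$ array have zero row and column sums and $|a_{st}|\le\eta$. Then $Z=\sum_sa_{s\pi(s)}$ has variance $\varsigma^2=\sum a_{st}^2/(k-1)$, and

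$$\Pr(|Z|\ge x)\le4\exp\big[-x^2/\{C(\varsigma^2+\eta x)\}\big].\tag{S.3}$$

**Lemma 3.** *Consider a sequence of vectors $v$ in representations of $\mathfrak S_k$, $k\ge10$. If $\eta=\max_\tau\|v-\tau v\|^2\to0$ and $E|\langle v,\pi v\rangle|=O(1)$, then $E\exp(\lambda\langle v,\pi v\rangle)=O(1)$ for every fixed $\lambda$.*

*Proof.* Write $\langle v,\pi v\rangle=Z_0+Z_1+Z_2$, according to the component $(k)$, the component $(k-1,1)$ and the remainder. The constant $Z_0$ is the mean, so it is bounded. Proposition 2(a) bounds all exponential moments of $Z_2$. Hence $E|Z_1|=O(1)$.

The component $(k-1,1)$ has the form $\sum_se_s\otimes g_s$ with $\sum_sg_s=0$ and $2\|g_s-g_t\|^2\le\eta$. Thus $Z_1=\sum_s\langle g_s,g_{\pi(s)}\rangle$ has entries bounded by $\eta$.

By (S.3), $\|Z_1\|_4\le C(\|Z_1\|_2+\eta)$. Together with $\|Z_1\|_2\le\|Z_1\|_1^{1/3}\|Z_1\|_4^{2/3}$, this gives $\|Z_1\|_2=O(1)$. Now (S.3) bounds all exponential moments of $Z_1$, and Hölder's inequality finishes the proof. □

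## S.2. Strong Interactions on a Small Set

Write $\phi_I=\phi_{h^I}$ and $w_S=n\|h_S\|^2$. Throughout this section, sets are subsets of $A$ with at least two elements.

Let $\sigma$ be a uniform permutation of $A$, and put $J_S=n\langle h_{\sigma S},\sigma h_S\rangle$. Then $|J_S|\le(w_Sw_{\sigma S})^{1/2}$. Let $b_s$, $s\in A$, be independent Bernoulli$(\delta)$ variables, independent of $\sigma$. Define

$$\tilde\phi=\sum_SJ_S\,b_S,\qquad b_S=\prod_{s\in S}b_s .$$

Let $M_{r,v}$ be the expectation of $\sum J_{S_1}\cdots J_{S_r}$, where the sum is over tuples whose union has $v$ elements. By orthogonality, this sum equals $\langle F,\sigma F\rangle$, with $F$ the corresponding sum of the tensors $n^{r/2}h_{S_1}\otimes\cdots\otimes h_{S_r}$. Hence $M_{r,v}\ge0$.

A uniform $\pi\in\mathfrak S_p$ maps a given $v$-set into $A$ with probability $(q)_v/(p)_v$, where $(q)_v=q(q-1)\cdots(q-v+1)$. Given this event, it acts on that set as $\sigma$ does. Therefore

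$$0\le E\phi_I^r=\sum_v\frac{(q)_v}{(p)_v}M_{r,v}\le\sum_v\delta^vM_{r,v}=E\tilde\phi^r.\tag{S.4}$$

**Lemma 4.** *Suppose that $q\ge10$, $\delta e^{c\varepsilon}\to0$ for some $c>1/2$, and $E\phi_I^2=O(1)$. Then $Ee^{\lambda\phi_I}=O(1)$ for every $0<\lambda<2c$.*

*Proof.* By (S.4) it suffices to treat $\tilde\phi$. For $v\le q^{1/2}$ we have $(q)_v/(p)_v\ge\delta^v/2$. It follows that

$$E\tilde\phi^2\le2E\phi_I^2+\delta^{\sqrt q}(q\varepsilon)^2=O(1).$$

Put $\xi_s=b_s-\delta$ and write $\tilde\phi=\phi_0+\phi_1+\phi_2$, where

$$\phi_0=\sum_S\delta^{|S|}J_S,\qquad \phi_1=\sum_s\xi_sD_s,\qquad D_s=\sum_{S\ni s}\delta^{|S|-1}J_S .$$

Given $\sigma$, these are the orthogonal projections of $\tilde\phi$ of orders zero and one in the $b_s$. So $E\phi_0^2$ and $E\phi_1^2$ are bounded. We show that $\phi_0$ and $\phi_1$ have bounded exponential moments of all orders, and that $Ee^{\lambda\phi_2}=O(1)$ for every $0<\lambda<2c$. Hölder's inequality then proves the lemma.

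*Step 1: the term $\phi_0$.* We have $\phi_0=\langle v,\sigma v\rangle$ with $v=n^{1/2}\sum_S\delta^{|S|/2}h_S$. For any transposition, $\|v-\tau v\|^2\le8\delta^2\varepsilon\to0$. Lemma 3 applies.

*Step 2: the term $\phi_1$.* Put $g_s=n^{1/2}\sum_{S\ni s}\delta^{(|S|-1)/2}h_S$. Then $D_s=\langle g_{\sigma(s)},\sigma g_s\rangle$ and $\|g_s\|^2\le\delta\varepsilon\to0$. For any fixed $t$ and all large $n$,

$$E(e^{t\phi_1}\mid\sigma)\le e^{t^2R},\qquad R=\delta\sum_sD_s^2 .$$

Now $R=\langle V,\sigma V\rangle$ with $V=\delta^{1/2}\sum_se_s\otimes g_s\otimes g_s$. For a transposition $\tau$ of $i$ and $j$,

$$\sum_{s\ne i,j}\|g_s-\tau g_s\|^2\le4\sum_{S\cap\{i,j\}\neq\emptyset}|S|\delta^{|S|-1}w_S\le16\delta\varepsilon .$$

Hence $\|V-\tau V\|^2\le C\delta^3\varepsilon^2\to0$. Also $R\ge0$ and $ER=E\phi_1^2/(1-\delta)=O(1)$. Lemma 3 applies to $R$.

*Step 3: a representation of $\phi_2$.* For an ordering $s_1,\ldots,s_k$ of $S$, telescoping twice gives

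$$b_S=\delta^k+\delta^{k-1}\sum_i\xi_{s_i}+\sum_{i<j}\delta^{j-2}\xi_{s_i}\xi_{s_j}\prod_{l>j}b_{s_l}.$$

Let $\psi_T$ be the average of $\xi_s\xi_tb_{T\setminus\{s,t\}}$ over pairs $\{s,t\}\subset T$. After averaging over orderings, the last sum becomes $\sum_{T\subset S}c(|S|,|T|)\psi_T$, where

$$c(k,l)=(k-l+1)\delta^{k-l}\Big/\binom kl,\qquad \sum_{T\subset S}c(|S|,|T|)\le(1-\delta)^{-2}.$$

Consequently $\lambda\phi_2=\sum_TJ'_T\psi_T$, with $J'_T=\lambda\sum_{S\supset T}c(|S|,|T|)J_S$. Put $a_T=\lambda\sum_{S\supset T}c(|S|,|T|)w_S$. Then

$$|J'_T|\le(a_Ta_{\sigma T})^{1/2},\qquad \sum_{T\ni s}a_T\le\bar\varepsilon:=\lambda(1-\delta)^{-2}\varepsilon .$$

Set $\theta=e\delta\exp(\bar\varepsilon/2)$. Since $\lambda<2c$, we have $\theta(1+\bar\varepsilon)^2\to0$.

*Step 4: a cluster expansion.* Expand $e^{\lambda\phi_2}$ as a sum over multi-hypergraphs $H$, in which the edge $T$ has multiplicity $n_T$. Let $v(H)$ be the number of covered vertices.

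We have $|E\xi_s^ib_s^j|\le\delta$ for $i+j\ge1$, and $E\xi_s=0$. So $|E\prod_T\psi_T^{n_T}|\le\delta^{v(H)}$. This expectation vanishes unless every edge shares at least two vertices with the union of the other edges, copies being counted separately. Call such an $H$ *admissible*.

The restriction of $\sigma$ to a $v$-set takes each value with probability $1/(q)_v\le(e/q)^v$. We split $H$ into connected components and drop the requirement that their images be disjoint. This gives $Ee^{\lambda\phi_2}\le e^{\Xi}$, where

$$\Xi=\sum_{H\text{ connected, admissible}}(e\delta)^{v(H)}E_\sigma\prod_T\frac{(a_Ta_{\sigma T})^{n_T/2}}{n_T!}.$$

A *skeleton* is a nonempty set $\mathcal T$ of edges that can be ordered so that each edge after the first meets the union of its predecessors and adds a new vertex. Denote its vertex set by $V$.

Every connected admissible $H$ contains a skeleton $\mathcal T$ and a further edge $T_0$ such that $|T_0\cap V|\ge2$ and $V\cup T_0$ is the vertex set of $H$. To see this, take a spanning skeleton. If an edge is left over, use it as $T_0$. Otherwise remove the last edge and use that one.

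The remaining edges lie in $V'=V\cup T_0$. Summing over them costs a factor of at most

$$\exp\Big\{\sum_{T\subset V'}(a_Ta_{\sigma T})^{1/2}\Big\}\le\exp(\bar\varepsilon|V'|/2),$$

because each edge has at least two vertices. This is the source of the constant 2.

Next we use

$$\prod_{T\in\mathcal T\text{ or }T=T_0}(a_Ta_{\sigma T})^{1/2}\le\frac12\Big(a_{\sigma T_0}\prod_{T\in\mathcal T}a_T+a_{T_0}\prod_{T\in\mathcal T}a_{\sigma T}\Big),$$

where $T_0$ contributes its own factor on the left even if it repeats an edge of $\mathcal T$. The two terms have the same total expectation, as is seen by relabeling and replacing $\sigma$ by $\sigma^{-1}$. Therefore

$$\Xi\le\sum_{\mathcal T}\theta^{|V|}\prod_{T\in\mathcal T}a_T\ \sum_{S}a_S\,E_\sigma\big\{\theta^{|S\setminus\sigma V|}I(|S\cap\sigma V|\ge2)\big\}.$$

Let $|V|=v$ and $\theta\le1/2$. Then $\theta^{|S\setminus\sigma V|}\le2^{v-|S|}$ and $\Pr(|S\cap\sigma V|\ge2)\le|S|^2v^2/q^2$. Since $\sum_S|S|a_S\le q\bar\varepsilon$, the inner sum is at most $8^v\bar\varepsilon/q$.

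It remains to sum over skeletons with $v$ vertices. Each has at most $v$ edges. Start at one of $q$ roots and visit the vertices in order of discovery. At each vertex, record the set of unrecorded edges that contain it. A recorded set of size $r$ has total weight at most $\bar\varepsilon^r/r!$. Hence

$$\sum_{\mathcal T:|V|=v}\ \prod_{T\in\mathcal T}a_T\le q\sum_{r\le v}\frac{(v\bar\varepsilon)^r}{r!}\le q\{e(1+\bar\varepsilon)\}^v .$$

Thus $\Xi\le\bar\varepsilon\sum_{v\ge2}\{8e\theta(1+\bar\varepsilon)\}^v\to0$. □

## S.3. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By orthogonality $\phi_h=\phi_M+\phi_I$, where

$$\phi_M=\phi_{h^M}=n\sum_s\langle h_s,h_{\pi(s)}\rangle_{\mathcal H}.$$

With $\bar h=p^{-1}\sum_sh_s$, direct calculation gives

$$E\phi_M=\|\mu_n\|^2,\qquad \operatorname{var}(\phi_M)=\frac{n^2}{p-1}\Big\|\sum_s(h_s-\bar h)^{\otimes2}\Big\|^2=2\|\Gamma_n\|^2+o(1).\tag{S.5}$$

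By Assumption 1 and Lemma 3, all exponential moments of $\phi_M$ are bounded.

For any transposition, $n\|h^I-\tau h^I\|^2\le8\varepsilon$. Also $h^I$ is fixed by the permutations that fix the elements of $A$. Both properties pass to $h-\Pi h=(1-\Pi)h^I$. Proposition 2(b) and Assumption 2 give

$$E\phi_{h-\Pi h}^2\le C(\delta\varepsilon)^2\to0.\tag{S.6}$$

In particular $(E\phi_I^2)^{1/2}\le\omega+o(1)$.

By passing to subsequences, we may assume that either $\varepsilon\to0$ or $\varepsilon$ is bounded away from zero. In the first case Lemma 3 applies to $\phi_I$. In the second case $\delta e^{c\varepsilon}\to0$, and Lemma 4 applies after enlarging $A$ to ten elements if necessary. In both cases Hölder's inequality gives $Ee^{\lambda\phi_h}=O(1)$ for some $\lambda>1$. By (S.1),

$$0\le E\phi_h^r/r!\le C\lambda^{-r}\quad\text{for all }r.\tag{S.7}$$

Hence $E_QL(h)^2=E(1+\phi_h/n)^n\le Ee^{\phi_h}=O(1)$.

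Let $\Pi'$ be either $\Pi$ or the projection $h\mapsto h^M$. Both commute with permutations, so $E_Q\{L(h)L(\Pi'h)\}=E_QL(\Pi'h)^2$. Using (S.1),

$$E_Q\{L(h)-L(\Pi'h)\}^2=\sum_{r=1}^n\binom nr\frac{E\phi_h^r-E\phi_{\Pi'h}^r}{n^r}\le\sum_{r\ge1}\frac{E\phi_h^r-E\phi_{\Pi'h}^r}{r!}.$$

The difference $\phi_h-\phi_{\Pi'h}=\phi_{h-\Pi'h}$ tends to zero in $L^2$. For $\Pi'=\Pi$ this is (S.6), and for the other projection it holds when $\omega\to0$. By (S.1) and (S.7), both variables have bounded moments of all orders. So each term of the last series tends to zero, and (S.7) permits dominated convergence. □

*Proof of Proposition 1.* For part (a), (S.1) and (S.4) give

$$\omega^2\le\sum_{S,T}\delta^{|S\cup T|}E|J_SJ_T|.$$

We split the pairs according to $|S\cup T|$.

- Pairs with $|S\cup T|\ge4$ contribute at most $\delta^4(q\varepsilon)^2$.
- Pairs with $|S\cup T|=3$ intersect. They contribute at most $\delta^3E\sum_s(\sum_{S\ni s}|J_S|)^2\le q\delta^3\varepsilon^2$.
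- The remaining pairs have $S=T$ and $|S|=2$. They contribute at most $\delta^2(q\varepsilon/2)^2/\binom q2\le\delta^2\varepsilon^2$.

Assumption 2 implies $\delta\varepsilon\to0$, which gives the final claim.

For part (b), $E\omega\le n\sum_{|S|\ge2}\|\Pi h_S\|^2$. Let $\operatorname{fix}(\pi)$ be the number of fixed points of $\pi$. The character formula for isotypic projections gives

$$\Pi=E_\pi\big[\{1+(p-1)(\operatorname{fix}(\pi)-1)\}\pi\big].$$

Now $\langle h_S,\pi h_S\rangle=0$ unless $\pi S=S$, and $E\{\operatorname{fix}(\pi)\mid\pi S=S\}\le2$. For $|S|=l\ge2$ this yields

$$\|\Pi h_S\|^2\le\min\Big\{1,\ 3p\Big/\binom pl\Big\}\|h_S\|^2\le Cl\|h_S\|^2/p .$$

Since $\sum_S|S|w_S\le q\varepsilon$, the result follows. □

## S.4. Proofs of Theorem 2 and the Corollaries

*Proof of Corollary 1.* If $\kappa_n$ is bounded along a subsequence, then so is $E_QL(h)^2$, by Theorem 1. A test with vanishing size then has vanishing power along that subsequence.

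Suppose now that $\kappa_n\to\infty$. Under $Q$, $\Lambda_n(\mu_n,\Gamma_n)$ has mean zero and variance at most $\kappa_n^2$. Under $P$, its mean is at least $\kappa_n^2/2$. Since $dP/dQ\le C$, the variance formula for $U$-statistics bounds its variance under $P$ by

$$C\kappa_n^2+C(n/p)\sum_s\|\Gamma_nh_s\|^2\le C\kappa_n^2+Cp^{-1/2}\operatorname{tr}(\Gamma_n^3)=o(\kappa_n^4).$$

Chebyshev's inequality completes the proof. □

*Proof of Theorem 2.* Choose an orthonormal basis $e_1,e_2,\ldots$ of $\mathcal H$ consisting of products of a cosine in $u$ and a bounded centered function of $y$. Since $E_QL(h)^2=O(1)$, approximation in $L^2(Q)$ reduces part (a) to $(a,K)$ built from $e_1,\ldots,e_d$.

*Part (a).* Let $\zeta=\{e_j(U_s,Y)\}_{s\le p,\,j\le d}$. Then

$$\Lambda_n=n^{-1/2}\sum_ib^{\mathrm T}\zeta_i+n^{-1}\sum_{i\ne j}\zeta_i^{\mathrm T}B\zeta_j,$$

where $|b|=\|a\|$, $2\|B\|_F^2=\|K\|^2$ and $\|B\|_{\rm op}=O(p^{-1/2})$. The mean of $\Lambda_n$ under $P$ tends to $\langle a,\mu\rangle+\langle K,\Gamma\rangle$.

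Let $\nu$ and $\Sigma$ be the mean and covariance of $\zeta$ under $P$. We record four facts.

1. We have $|\nu|\le\|h\|=O(1)$ and $|\nu|^2\le(2dp)^{1/2}\|\Gamma_n\|/n$.
2. The $(s,t)$ block of $E_Q(h\zeta\zeta^{\mathrm T})$ has norm at most $C\|h_{\{s,t\}}\|$. Hence $\|\Sigma-I\|_F=O(1)$ and $2\operatorname{tr}\{(B\Sigma)^2\}\to\|K\|^2$.
3. The function $(b^{\mathrm T}\zeta)^2$ is permutation invariant and bounded in $L^2(Q)$, and $\|\Pi_0h\|^2=E\phi_h/n\to0$. Also $b^{\mathrm T}\nu\to0$. Hence $b^{\mathrm T}\Sigma b\to\|a\|^2$.
4. For every vector $v$, $E_P(v^{\mathrm T}\zeta)^4\le\|1+h\|\{E_Q(v^{\mathrm T}\zeta)^8\}^{1/2}\le C|v|^4$. This follows from Hoeffding's inequality given $Y$.

Put $\bar\zeta_i=\zeta_i-\nu$. Centering the quadratic term produces a linear term with variance $O(n|\nu|^2/p)=o(1)$. What remains is the martingale

$$\sum_i\bar\zeta_i^{\mathrm T}c_i,\qquad c_i=n^{-1/2}b+2n^{-1}B\sum_{j<i}\bar\zeta_j .$$

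By fact 4 and Rosenthal's inequality, $\sum_iE(\bar\zeta_i^{\mathrm T}c_i)^4\le C\sum_iE|c_i|^4=O(n^{-1})$. Uniformly in $i$, the variable $nc_i^{\mathrm T}\Sigma c_i$ has variance $O(p^{-1}+n^{-1})$. So the conditional variance $\sum_ic_i^{\mathrm T}\Sigma c_i$ tends to $\|a\|^2+\|K\|^2$ in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves (a). The case $h=0$ gives the limit under $Q$.

*Part (b).* If the entries of a centered array tend to zero uniformly and the variance of its permutation sum converges, then that sum is asymptotically normal, possibly degenerate (Bolthausen, 1984). By (S.5), $\phi_M$ converges in law to $N(\|\mu\|^2,2\|\Gamma\|^2)$. Its exponential moments are bounded, so Theorem 1 gives

$$\limsup E_QL(h)^2\le\lim Ee^{\phi_M}=e^{\kappa^2}.$$

Let $(a,K)$ be the projection of $(\mu,\Gamma)$ on the first $d$ basis functions, and let $\kappa_d$ be its norm. Put $\chi(x)=\min\{\exp(x-\kappa_d^2/2),C_0\}$. Since $\Lambda_n$ is symmetric, $E_Q\{L(h)\chi(\Lambda_n)\}=E_P\chi(\Lambda_n)$. With $Z\sim N(0,1)$, part (a) yields

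$$\limsup E_Q[L(h)-\chi\{\Lambda_n(a,K)\}]^2\le e^{\kappa^2}-2E\chi(\kappa_d^2+\kappa_dZ)+E\chi^2(\kappa_dZ).$$

As $C_0\to\infty$, the right side tends to $e^{\kappa^2}-e^{\kappa_d^2}$. Letting $d\to\infty$ proves (b).

*Part (c).* The bound follows from (b), uniform integrability of $L(h)$ and the Neyman–Pearson lemma.

For attainment, write $\Lambda_n(a,K)=p^{-1/2}\sum_s\ell_s$, with $(a,K)$ as in (b). Let $\ell_s^*$ be obtained by replacing $U_{is}$ with its rank divided by $n+1$.

Under $Q$, condition on the $s$th covariate. The cosines are Lipschitz, so this replacement changes each sum $n^{-1/2}\sum_ie_j(U_{is},Y_i)$ by $o(1)$ in $L^4$. It changes each average $n^{-1}\sum_ie_je_k$ by $o(1)$ in $L^2$. Hence $E_Q(\ell_1^*-\ell_1)^2\to0$.

Given the responses $\mathbf Y$, the pairs $(\ell_s,\ell_s^*)$ are independent and $E_Q(\ell_s\mid\mathbf Y)=0$. Therefore

$$p^{-1/2}\sum_s\{\ell_s^*-E_Q(\ell_s^*\mid\mathbf Y)\}-\Lambda_n(a,K)\to0\quad\text{in }L^2(Q).$$

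The resulting rank test has limiting power $\Phi(-z_\alpha+\kappa_d)$. Letting $d$ increase sufficiently slowly attains the bound. □

*Proof of Corollary 2.* Put $Z_{nj}=\Lambda_n\{0,(f_jg)^{\otimes2}\}$. Along a subsequence, $(\varphi,Z_{n1},Z_{n2},\ldots)$ converges in law under $Q$ to $(\varphi^*,Z_1,Z_2,\ldots)$, where the $Z_j$ are independent standard normal. By Theorem 2(b),

$$E\{\varphi^*\exp(tZ_j-t^2/2)\}\ge\Phi(-z_\alpha+e_jt),\qquad E\varphi^*\le\alpha .$$

Letting $t\downarrow0$ gives $E\varphi^*=\alpha$ and $E(\varphi^*Z_j)\ge e_j\Phi'(z_\alpha)$. For a standard normal $Z$, the Neyman–Pearson lemma gives $E(\varphi^*Z)\le\Phi'(z_\alpha)$, with equality only if $\varphi^*=I(Z>z_\alpha)$. Taking $Z$ proportional to $\sum_{j\le d}e_jZ_j$ proves (a).

For (b), note that $T_{n,p}$ is a sum of $p$ single-covariate $U$-statistics. Given $\mathbf Y$, they are independent with mean zero under $Q$. By Li et al. (2023, Supplement S.4), each has Hoeffding projection

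$$\frac{\operatorname{var}(Y)}{n(n-1)}\sum_{i\neq j}g(Y_i)g(Y_j)k(U_{is},U_{js}),\qquad k(u,v)=\frac{u^2+v^2}2-\max(u,v)+\frac13 .$$

Each remainder has variance $O(n^{-3})$. So the standardized statistic equals $\Lambda_n(0,\sqrt{90}\,k\otimes g\otimes g)+o_P(1)$.

The kernel $k$ has eigenfunctions $\sqrt2\cos(j\pi u)$ and eigenvalues $(j\pi)^{-2}$, and $\langle f,kf\rangle=\int_0^1(\int_0^xf)^2dx$. Theorem 2(a) now gives (b).

For (c), the variable $Z=\sum_je_jZ_j$ is standard normal and is the limit of the standardized $T_{n,p}$. We have $E(\varphi^*Z)\ge\Phi'(z_\alpha)$, which forces $\varphi^*=I(Z>z_\alpha)$. The two tests therefore differ by $o_P(1)$ under $Q$. They have the same asymptotic power because $E_QL(h)^2=O(1)$. □

*Existence of $(f,t)$-alternatives.* Let $p=o(n^2)$ and $\beta_s=(-1)^s\beta$, with $n\beta^2=t(2/p)^{1/2}$. Put $x_s=\beta_s\beta_{\pi(s)}$.

- For $Y$ uniform on $\{-1,1\}$ and bounded $f$, take $1+h=\prod_s\{1+\beta_sf(u_s)y\}$. Then $\langle h,\pi h\rangle=\prod_s(1+x_s)-1$ and $\phi_M=n\sum_sx_s$.
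- For the Gaussian linear model with independent standard normal covariates, coefficients $\beta_s$ and $\operatorname{var}(Y)=1$, Mehler's formula gives $\langle h,\pi h\rangle=\sum_{k\ge1}(\sum_sx_s)^k$ and $\phi_M=n\sum_{k\ge1}\sum_sx_s^k$.

In both cases $\|h\|=O(1)$ and $\sum_{S\ni s}\|h_S\|^2\le C\beta^2$, so Assumptions 1 and 2 hold with $q=p$. Also $\mu_n\to0$ and $\Gamma_n\to t(fg)^{\otimes2}$. Finally,

$$|\phi_I|\le Cn\Big\{\Big(\sum_sx_s\Big)^2+\sum_sx_s^2\Big\}.$$

Here $n\sum_sx_s^2=2t^2/n$, and $n\sum_sx_s$ has bounded fourth moment by (S.3). So $\omega\to0$.

## S.5. Proof of Theorem 3

*Part (a).* Fix $\vartheta\in(0,1/2)$ with $(1-\vartheta)^4>2c$, and let $Y$ be Bernoulli$(\vartheta)$. Put $b^2=(1-\vartheta)^2\varepsilon_n/(n\vartheta)$. Let $a(u)=1$ for $u\le b$, and $a(u)=-b/(1-b)$ otherwise. Define

$$D(\mathbf u)=\prod_{j\le q/2}\{1-a(u_{2j-1})a(u_{2j})\},\qquad h=g(y)\{D(\mathbf u)-1\}.$$

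In general we take $g(y)=y$. If $q^2\varepsilon_n=o(n)$, then $D\le(1-b)^{-q/2}\to1$. We may then take $g(y)=(y-\vartheta)/(1-\vartheta)$, which makes the covariates independent.

In both cases $h^M=0$. Given $Y=1$, the covariates have density $D$, so the two members of a planted pair are never both below $b$. Since $\|a\|^2=b/(1-b)$ and $qb^2\to0$, for large $n$

$$\varepsilon=n\|g\|^2\|a\|^4(1+\|a\|^4)^{q/2-1}\le\varepsilon_n .$$

To bound $\omega$, note that the order-$2j$ part of $h$ is a multiple of the indicator of a family of $2j$-sets, written in the orthogonal system $\{g\prod_{s\in S}a(u_s)\}$. On functions of $2j$-sets, the range of $\Pi$ is spanned by the $p$ indicators $I(s\in S)$. Their Gram matrix has least eigenvalue $\binom{p-2}{2j-1}$.

Each of the $q$ active indices lies in $\binom{q/2-1}{j-1}$ sets of the family. So the projected indicator has squared norm at most

$$q\binom{q/2-1}{j-1}^2\Big/\binom{p-2}{2j-1}\le q\,\frac{2j-1}{p-2j}\le4j\delta .$$

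Hence $\omega\le4\delta n\|g\|^2\sum_jj\|a\|^{4j}\le C\delta\varepsilon_n$.

We now construct the test. Condition on the responses. Let $N$ be the number of subjects with $Y=1$, and put $k=\lfloor(1-\vartheta)Nb\rfloor$. Let $C_s$ consist of the $k$ such subjects with the smallest values of $X_s$. Let $\Delta$ be the number of pairs $s<t$ with $C_s\cap C_t=\emptyset$.

Under $Q$, the $C_s$ are independent uniform $k$-subsets. The indicators summed in $\Delta$ are pairwise independent with mean

$$\rho=\binom{N-k}k\Big/\binom Nk\le e^{-k^2/N}.$$

We have $k^2/N=\{1+o_P(1)\}(1-\vartheta)^4\varepsilon_n$. So $\rho\le e^{-2c\varepsilon_n}$ with probability tending to one, and then $p^2\rho=o(q^2)$. By Chebyshev's inequality, the test that rejects when $\Delta-\binom p2\rho>q/4$ has size tending to zero.

Under the alternative, each $C_s$ is still a uniform $k$-subset. The blocks formed by the planted pairs and by the single inactive covariates are independent. For a non-planted pair, the indicator has mean $\rho$. It is uncorrelated with every other such indicator, except for at most three that involve the same two blocks. These pairs therefore contribute $\binom p2\rho+o_P(q)$ to $\Delta$.

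For a planted pair, with probability tending to one, each of its two covariates is below $b$ for at least $k$ of the $N$ subjects. This holds because $Nb\to\infty$. The two sets $C_s$ are then disjoint. Planted pairs thus contribute $\{1-o_P(1)\}q/2$, and the power tends to one.

*Part (b).* Let the covariates be independent, and put $a_s=\operatorname{sign}(U_s-1/2)$. Let $Y\in\{-1,1\}$ satisfy

$$E(Y\mid\mathbf x)=\beta\Big\{\cos\Big(q^{-1/2}\sum_{s\le q}a_s\Big)-\cos^q(q^{-1/2})\Big\},\qquad\beta^2=q\varepsilon_n/n\to0 .$$

This function is centered and is even in $(a_1,\ldots,a_q)$, so $h^M=0$. Changing one sign changes it by at most $2\beta q^{-1/2}$, so $\varepsilon\le n\beta^2/q=\varepsilon_n$.

Consider the statistic

$$n^{-1/2}p^{-1}\sum_iY_i\sum_{s\ne t}a_{is}a_{it},$$

which depends only on the profiles and the responses. Its variance is at most 2 under both laws, and its mean under $Q$ is zero. Under $P$, its mean has absolute value

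$$n^{1/2}\beta\,\frac{q(q-1)}p\sin^2(q^{-1/2})\cos^{q-2}(q^{-1/2})\asymp(q^3\varepsilon_n/p^2)^{1/2}\to\infty .$$

Chebyshev's inequality completes the proof. □
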